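\documentclass{llncs}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MP}{\textsf{MP}}
\newcommand{\Lit}{\textsf{Lit}}
\newcommand{\mem}{\textsf{mem}}
\newcommand{\Hist}{\textsf{Hist}}
\newcommand{\start}{\textsf{start}}
\newcommand{\clean}{\textsf{clean}}
\newcommand{\rd}{\textsf{read}}
\newcommand{\mv}{\textsf{move}}
\newcommand{\wrt}{\textsf{write}}
\newcommand{\test}{\textsf{test}}
\newcommand{\chk}{\textsf{check}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Memory Cost of Precision in LTL Synthesis\\ with Multi-Dimensional Mean-Payoff Objectives is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A reactive system that satisfies an LTL formula and optimizes a mean-payoff may need infinite memory. Bohy, Bruy\`ere, Filiot and Raskin therefore synthesize Moore machines that come within $\epsilon$ of the optimal value. In one dimension, their results imply that the least size of such a machine is either bounded or $\Theta(1/\epsilon)$, and that one can decide which case holds. We show that this analysis cannot be extended to multi-dimensional weights, even for safety formulas whose Pareto curve is a single point. First, for every rational $\alpha\geq 2$ there is a specification, of dimension depending on $\alpha$, for which the least size is $\Theta(\epsilon^{-\alpha})$. Second, in dimension $10$, it is undecidable whether $O(\epsilon^{-4})$ states suffice for a given specification. More precisely, no algorithm separates the specifications that need $\Theta(\epsilon^{-4})$ states from those that need $\Omega(\epsilon^{-4-\delta})$ states for some $\delta>0$. The proof shows that a machine with few states is forced to compute approximately linear maps on the integers, and that a specification can make these maps satisfy the relations of any finitely presented group.
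\end{abstract}

\section{Introduction}

Quantitative synthesis asks for a reactive system that is both correct and efficient. In the setting of Bohy, Bruy\`ere, Filiot and Raskin~\cite{BBFR13}, correctness is an \LTL{} formula and efficiency is the long-run average of weights attached to the signals. The optimal average may be out of reach of every finite machine. The user then chooses a precision $\epsilon$ and asks for a Moore machine that loses at most $\epsilon$. So each specification comes with a function $\mem(\epsilon)$, the least number of states of such a machine.

The first experiment of~\cite{BBFR13} tabulates this function for an arbiter with two clients, and finds $1/\epsilon$. This is typical of dimension one, where the memory bound of~\cite{BBFR13} is linear in the largest weight. The algorithms of that paper also handle tuples of weights, but the memory bound given for them is much larger. It is natural to ask for an improved analysis that tells, for the specification at hand, how fast the machines grow as $\epsilon$ decreases. We prove that no algorithm can do this. The following informal example shows where the difficulty comes from.

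\begin{example}\label{ex:queues}
A server receives $x$ jobs and distributes them over two queues. The environment then freezes one queue, lets the server empty the other, and starts sending jobs of two further kinds. Eventually the server removes all remaining jobs and a new round begins. Mean-payoff constraints require arrivals and removals to match in the long run. They also charge the server one unit whenever it ends a round by interrupting the environment.

To lose at most $\epsilon$ per step, the server must let the numbers of jobs grow to about $L=1/\epsilon$, and it must keep track of them. If it puts all $x$ jobs in one queue, it needs about $L^3$ states when that queue is frozen. It does better by putting $x \bmod \lceil\sqrt L\,\rceil$ jobs in the first queue and the others in the second. Each queue then has about $\sqrt L$ possible lengths, and about $L^{5/2}$ states suffice. The smallest machine thus works on the digits of $x$, although the specification does not mention digits.
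\end{example}

\paragraph{{\bf Contributions}}
Section~\ref{sec:problem} defines $\mem$ and states our two theorems. Both hold for safety formulas whose optimal value is the zero vector.

In Section~\ref{sec:reduction}, we relate $\mem(\epsilon)$ to a counting problem. The environment supplies integers up to about $1/\epsilon$, the system answers with integers, and it tries to keep small the number of values taken by some prescribed linear combinations. The main step is a potential argument. It finds a round in which the state of an $\epsilon$-optimal machine determines the accumulated weights exactly.

In Section~\ref{sec:rational}, we deduce that every rational $\alpha\geq2$ is the exact growth exponent of $\mem$ for some specification (Theorem~\ref{thm:rational}). The dimension depends on $\alpha$.

Section~\ref{sec:undecidable} contains the main result (Theorem~\ref{thm:main}). From a finite group presentation and a word $\omega$, we build a specification of dimension $10$. If $\omega$ is nontrivial in some finite quotient of the group, then a machine can permute blocks of digits according to that quotient, and $\mem(\epsilon)=\Theta(\epsilon^{-4})$. If $\omega$ is trivial in the group, then $\mem(\epsilon)=\Omega(\epsilon^{-4-\delta})$ for some $\delta>0$. No algorithm separates these two cases. Section~\ref{sec:consequences} draws consequences for the procedures of~\cite{BBFR13} and lists what remains open.

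\paragraph{{\bf Related works}}
The one-dimensional results of~\cite{BBFR13} rest on mean-payoff parity and energy parity games~\cite{CHJ05,CD12}. In several dimensions, finite-memory approximation of mean-payoff objectives is established in~\cite{VCDHRR15}, and in~\cite{LS09} for repeated games with vector payoffs. Exponential upper and lower bounds on memory are proved in~\cite{CRR14}, and bounds that are pseudo-polynomial for a fixed dimension and number of priorities in~\cite{JLS15,CJLS17}. These are worst-case bounds over classes of games. We know of no earlier work that determines the growth rate for a given multi-dimensional game. Related questions about growth rates have positive answers: the exponent is computable for max-plus automata~\cite{CDZ14}, and polynomial termination bounds are decidable for games on vector addition systems with states~\cite{AK21}.

The idea of encoding a word problem in constraints on entropies is due to Li~\cite{Li23} and to K\"uhne and Yashfe~\cite{KY22}. Yashfe~\cite{Yas25} extended it to limits of entropy functions, which is the work closest to Section~\ref{subsec:sound}. We do not reduce from these problems, because a memory bound gives us only upper bounds on the sizes of linear images, and we want a fixed dimension. Comparing the sizes of linear images of a set is the subject of the sum-difference inequalities of Katz and Tao~\cite{KT99}. Our proof also borrows the self-correction argument of Blum, Luby and Rubinfeld~\cite{BLR93}, an entropy inequality of Kaimanovich and Vershik~\cite{KV83}, and the use of ultrafilters to discard lower-order terms, as in~\cite{Hru13}. The source of undecidability is a theorem of Kharlampovich, Myasnikov and Sapir~\cite{KMS17}.

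\section{Problem statement}\label{sec:problem}

\subsection{Preliminaries}

\paragraph{Specifications --}
We use the model of~\cite{BBFR13}. A finite set $P=I\uplus O$ of signals is divided between Player~$I$, the environment, and Player~$O$, the system. At each step Player~$O$ chooses a subset of $O$, and then Player~$I$ chooses a subset of $I$. A \emph{specification of dimension $m$} consists of an \LTL{} formula $\phi$ over $P$ and a function $w:\Lit(P)\to\ZZ^m$ on the literals. The weight of a step is the sum of the weights of its true literals. For an infinite word $u$, the vector $\MP(u)$ is the componentwise limit inferior of the average weights of its prefixes. A strategy of Player~$O$ \emph{ensures} a threshold $\nu$ if each of its outcomes $u$ satisfies $\phi$ and $\MP(u)\geq\nu$. Vectors are compared componentwise.

We speak of a \emph{safety specification} when $\phi=\psi_0\wedge\Box\psi$, where $\psi_0$ is propositional and $\psi$ is a Boolean combination of formulas $p$ and $\textsf{X}p$ with $p\in P$.

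\paragraph{Moore machines --}
A Moore machine has a finite set of states, one of them initial. Its state determines its output, and its state and the input determine its next state. Its \emph{size} is its number of states. All machines are deterministic.

\subsection{The memory cost of precision}

A specification \emph{has optimal value} $\nu\in\QQ^m$ if every threshold ensured by some strategy is at most $\nu$, and if for all $\epsilon>0$ some Moore machine ensures $\nu-(\epsilon,\dots,\epsilon)$. Such a machine is \emph{$\epsilon$-optimal}, and $\mem(\epsilon)$ denotes the least size of one. The function $\mem$ is nonincreasing. Its value at any rational $\epsilon$ can be computed by enumerating machines. Asymptotic notation refers to a fixed specification and to $\epsilon\to0$.

In dimension one, every specification with a realizable formula has an optimal value~\cite{BBFR13}. In higher dimensions, having one means that the Pareto curve is a single point. Restricting to this case only strengthens our negative results.

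\begin{proposition}\label{prop:one}
For a one-dimensional specification with a realizable formula, $\mem(\epsilon)$ is either bounded or $\Theta(1/\epsilon)$, and one can decide which.
\end{proposition}

\begin{proof}
By~\cite[Sections~3 and~4.1]{BBFR13}, the optimal value $\nu=p/q$ is computable and realizability of a threshold under finite memory is decidable. Moreover, when a threshold is realizable under finite memory, memory linear in the largest weight suffices, once the weights are shifted by the threshold and scaled to integers. The threshold $\nu-1/b$ therefore needs $O(b)$ states. If some machine ensures $\nu$, then $\mem$ is bounded. Otherwise, take an $\epsilon$-optimal machine with $N$ states. The least mean weight of its reachable cycles lies in $[\nu-\epsilon,\nu)$ and has denominator at most $N$. Hence $\epsilon\geq1/(qN)$.
\qed\end{proof}

Both parts of this proposition fail in higher dimensions.

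\begin{theorem}\label{thm:rational}
For every rational $\alpha\geq2$, there is a safety specification with optimal value $0$, of dimension depending on $\alpha$, such that $\mem(\epsilon)=\Theta(\epsilon^{-\alpha})$.
\end{theorem}

\begin{theorem}\label{thm:main}
Consider the safety specifications of dimension $10$ with optimal value $0$. No decidable set contains all those with $\mem(\epsilon)=\Theta(\epsilon^{-4})$ and none of those with $\mem(\epsilon)=\Omega(\epsilon^{-4-\delta})$ for some $\delta>0$.

In particular, for such specifications it is undecidable whether $\mem(\epsilon)=O(\epsilon^{-4})$, and it is undecidable whether $\log\mem(\epsilon)/\log(1/\epsilon)$ tends to $4$.
\end{theorem}

\section{Reduction from a counting problem}\label{sec:reduction}

\subsection{Arenas}

An \emph{arena} $\mathcal A$ of dimension $d$ is a finite directed multigraph whose edges carry vectors of $\ZZ^d$. Its vertices are partitioned into $I$-vertices and $O$-vertices, and an edge is an $I$-edge or an $O$-edge according to its source. The initial vertex $q_0$ is an $I$-vertex, and every $O$-vertex has an outgoing edge.

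A \emph{history} $\rho$ is a finite path from $q_0$. We write $|\rho|_I$ and $|\rho|_O$ for its numbers of $I$-edges and $O$-edges. Its \emph{store} is the sum of its vectors. Its \emph{configuration} is the pair formed by its last vertex and its store.

A strategy $\sigma$ of Player~$O$ chooses an outgoing edge after each history that ends in an $O$-vertex. Let $\Hist(\sigma,L)$ be the set of histories $\rho$ compatible with $\sigma$ such that $|\rho|_I\leq L$. We call $\sigma$ \emph{$(R,L)$-fast} if $|\rho|_O\leq R\,|\rho|_I$ for all $\rho\in\Hist(\sigma,L)$. We denote by $g_R(L)$ the least number of configurations of histories in $\Hist(\sigma,L)$, over all $(R,L)$-fast strategies $\sigma$. It is $\infty$ if there is no such strategy.

\begin{proposition}\label{prop:arena}
Let $\mathcal A$ be an arena of dimension $d$, and let $R\geq1$ be an integer such that $g_R(L)$ is finite for all $L$. From $\mathcal A$ and $R$ one can construct a safety specification of dimension $d+2$ with optimal value $0$ such that, for some constant $c$ and all integers $L\geq1$,
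\[
\mem(c/L)\leq c\cdot g_R(L)\qquad\text{and}\qquad g_c(L)\leq\mem\big(1/(cL)\big).
\]
\end{proposition}

We first describe the specification, and then prove the two inequalities.

\subsection{Construction of the specification}

\paragraph{The game graph --}
We turn $\mathcal A$ into a graph $G$ on which $\mathcal A$ is played again and again. Edges whose vector is not mentioned carry $0$.
\begin{itemize}
\item Add an $I$-vertex $\start$, with an \emph{idle} loop and an \emph{entry} edge to $q_0$.
\item Add an $O$-vertex $\clean$, with an \emph{exit} edge to $\start$ and a loop carrying $-v$ for each vector $v$ of $\mathcal A$.
\item Give each $I$-vertex of $\mathcal A$ a \emph{stop} edge to $\clean$.
\item Redirect each $I$-edge $e$ of $\mathcal A$, with its vector, to a new $O$-vertex $[e]$. Give $[e]$ an edge to the former target of $e$ and an \emph{abort} edge to $\clean$.
\end{itemize}
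Let $m=d+2$ and $T=(R+2)^2$. An edge of $G$ carrying $v$ gets the weight
\[
w=\big(v_1,\dots,v_d,\ -(v_1+\dots+v_d)-a,\ \theta\big)\in\ZZ^m .
\]
Here $a=1$ for abort edges and $a=0$ otherwise. The last component is $\theta=0$ for the idle loop, $\theta=T$ for the other $I$-edges, and $\theta=-1$ for the $O$-edges. It prevents Player~$O$ from lowering his average loss by wasting time. A \emph{round} is a path that begins with the entry edge and ends at its first return to $\start$.

\paragraph{The formula --}
There is one output signal for each edge of $G$. Its positive literal has the weight of that edge, and all other literals have weight $0$. We take enough input signals to fix, for each $I$-vertex $q$, a surjection $\iota_q$ from $2^I$ onto the edges leaving $q$. The formula says that exactly one edge is output at each step, that the first one is the idle loop, and that consecutive edges form a path. It also says that if the current edge ends in an $I$-vertex $q$ and the current input is $i$, then the next edge is $\iota_q(i)$. This is a safety specification. Player~$I$ can idle forever, so no strategy ensures a threshold with a positive component.

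\paragraph{Strategy graphs --}
A \emph{strategy graph} is a finite graph whose nodes are labeled by vertices of $G$ and whose arcs are labeled, consistently, by edges of $G$. All nodes are reachable from an initial node labeled $\start$. A node labeled by an $I$-vertex has one arc for each edge leaving that vertex. Every other node has exactly one arc.

A strategy graph gives a Moore machine satisfying the formula, with one state per arc. Conversely, an $\epsilon$-optimal machine with $N$ states gives a strategy graph with at most $N$ nodes. Label each reachable state by the target of the edge it outputs, keep one input letter for each required arc, and delete the unreachable nodes. Player~$I$ can repeat any cycle of this graph forever, so every cycle has mean weight at least $-\epsilon$ in each dimension.

\subsection{Proof of Proposition~\ref{prop:arena}}

\paragraph{From few configurations to a small machine --}
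Let $\sigma$ be $(R,L)$-fast, with a set $\mathcal K$ of $g_R(L)$ configurations. For any history put $\beta(\rho)=(R+1)|\rho|_I-|\rho|_O$. On $\Hist(\sigma,L)$ we have $\beta(\rho)\geq|\rho|_I$. For each $\kappa\in\mathcal K$, choose a history $\rho_\kappa\in\Hist(\sigma,L)$ with configuration $\kappa$ that minimizes $\beta$, and put $\beta(\kappa)=\beta(\rho_\kappa)$. The initial configuration $\kappa_0=(q_0,0)$ has $\beta(\kappa_0)=0$.

Player~$O$ remembers the current vertex of $G$ and a configuration $\kappa\in\mathcal K$. He plays as follows.
\begin{itemize}
\item At an $O$-vertex of $\mathcal A$, he plays $\sigma(\rho_\kappa)$. The new configuration $\kappa'$ is in $\mathcal K$ and $\beta(\kappa')\leq\beta(\kappa)-1$.
\item After an $I$-edge of $\mathcal A$ leading to a configuration $\kappa'$, he aborts if and only if $\beta(\kappa')\geq L$. Hence every $I$-edge of $\mathcal A$ is taken from a configuration $\kappa$ with $|\rho_\kappa|_I\leq\beta(\kappa)<L$. It follows that $\kappa'\in\mathcal K$ and $\beta(\kappa')\leq\beta(\kappa)+R+1$.
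\item At $\clean$, he undoes one by one the edges of a shortest path from $\kappa_0$ to $\kappa$ within $\mathcal K$, updating $\kappa$ as he goes. He exits when $\kappa=\kappa_0$.
\end{itemize}
This is a strategy graph with $O(|\mathcal K|)$ nodes.

Suppose that the current round has followed the history $\rho$ of $\mathcal A$, with configuration $\kappa$, and let $n=|\rho|_I$. By induction, $0\leq\beta(\kappa)\leq\beta(\rho)\leq(R+1)n$. So $|\rho|_O\leq(R+1)n$, and cleaning from $\kappa$ takes at most $|\rho_\kappa|\leq(R+1)\beta(\kappa)\leq(R+1)^2n$ loops. The round therefore has at most $(R+1)n+n+(R+1)^2n+1\leq Tn+1$ edges of Player~$O$ so far. Its last weight component is thus nonnegative on each of its prefixes.

The first $d$ components of the accumulated weight form the store of a configuration in $\mathcal K$, so they are bounded. Component $d+1$ is, up to a bounded term, minus the number of aborts. An abort requires $(R+1)n\geq L$, so it comes at least $L/(R+1)$ steps after the start of its round. The machine therefore ensures $-(R+1)/L$ in every dimension. This proves the first inequality. It also shows that the optimal value is $0$.

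\paragraph{From a small machine to few configurations --}
Let $c_1=2m(T+1)$, and let $\epsilon=1/(cL)$ with $c\geq8(c_1+1)$. Then
\begin{equation}\label{eq:eps}
(c_1+1)(L+2)\,\epsilon<1/2 .
\end{equation}
Take a strategy graph with at most $\mem(\epsilon)$ nodes whose cycles have mean weight at least $-\epsilon$. For a node $p$ and $j\leq m$, let $\pi_j(p)$ be the minimum of $w_j(\gamma)+\epsilon|\gamma|$ over the paths $\gamma$ that end in $p$. It exists by the condition on cycles. For a path $\gamma$ from $p$ to $p'$, the \emph{slack}
\[
s_j(\gamma)=\pi_j(p)+w_j(\gamma)+\epsilon|\gamma|-\pi_j(p')
\]
is nonnegative, and it is additive under concatenation.

Put $\Pi=\pi_1+\dots+\pi_{m-1}+2m\epsilon\,\pi_m$. Among the nodes labeled $\start$, choose $p_0$ minimizing $\Pi$. Consider a round $\gamma$ from $p_0$ to a node $p_1$, with $n_I$ edges of Player~$I$, $n_O$ edges of Player~$O$, and $a\in\{0,1\}$ aborts. Its first $m-1$ weight components add up to $-a$, so
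\begin{align*}
\sum_{j<m}s_j(\gamma)+2m\epsilon\,s_m(\gamma)={}&\Pi(p_0)-\Pi(p_1)-a+(m-1)\epsilon(n_I+n_O)\\
&+2m\epsilon\big(Tn_I-n_O+\epsilon(n_I+n_O)\big).
\end{align*}
Since $\Pi(p_0)\leq\Pi(p_1)$, $s_m(\gamma)\geq0$ and $\epsilon\leq1/2$, we get
\[
\sum_{j<m}s_j(\gamma)+a+\epsilon\,n_O\leq c_1\epsilon\,n_I .
\]
By~\eqref{eq:eps}, every round from $p_0$ with $n_I\leq L+2$ therefore satisfies
\begin{equation}\label{eq:round}
a=0,\qquad n_O\leq c_1n_I,\qquad \epsilon|\gamma|<1/2,\qquad s_j(\gamma)<1/2\quad(j<m).
\end{equation}

Call a path \emph{short} if it starts from $p_0$ with the entry edge, has not returned to $\start$, and contains $k\leq L$ further $I$-edges. A short path extends to a round with $n_I\leq k+2$, by letting Player~$I$ stop at his next turn. Indeed, Player~$O$ cannot move forever, because a cycle of $O$-edges has mean weight $-1$ in dimension $m$.

By~\eqref{eq:round}, short paths contain no abort. They thus define a strategy $\sigma$ in $\mathcal A$ on the histories with at most $L$ edges of Player~$I$. Every nonempty $\rho\in\Hist(\sigma,L)$ has $|\rho|_I\geq1$, and hence $|\rho|_O\leq c_1(|\rho|_I+2)\leq c\,|\rho|_I$. So $\sigma$ is $(c,L)$-fast.

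Finally, let two short paths $\gamma,\gamma'$ end in the same node. For $j\leq d$, the integer
\[
w_j(\gamma)-w_j(\gamma')=s_j(\gamma)-s_j(\gamma')-\epsilon\big(|\gamma|-|\gamma'|\big)
\]
has absolute value less than $1$ by~\eqref{eq:round}, so it is zero. The node therefore determines the configuration, and $g_c(L)\leq\mem(\epsilon)$.
\qed

\subsection{Programs}

We describe our arenas by programs. The coordinates of the store are called \emph{registers}, and $\one_r$ is the unit vector of register $r$. A \emph{program} is a finite list of instructions that begins with a $\rd$. Each instruction stands for a piece of arena.
\begin{itemize}
\item $\rd(r)$ is an $I$-vertex with a loop $\one_r$ and an edge to the next instruction. The number of times the loop is taken is an \emph{input}.
\item $\mv(V)$, for a linearly independent list $V$ of vectors, is an $O$-vertex with loops $\pm v$ for $v\in V$ and an edge to the next instruction.
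\item $\test(M,n)$ is given by an integer matrix $M$ and a basis $v_1,\dots,v_l$ of the lattice $\ker M\cap\ZZ^d$, with $l\geq n$. It is an $I$-vertex with two edges. One leads to the next instruction. The other leads to an $O$-vertex with loops $\pm v_1,\dots,\pm v_l$ and an edge to a \emph{final} $I$-vertex. The only edges of the final vertex are the loops $v_1,\dots,v_n$.
\end{itemize}
The last instruction is followed by an $I$-vertex without edges. In a test, Player~$O$ may erase everything about the store $z$ except $Mz$. He must then keep track of $n$ more numbers.

Let the program have $k$ instructions $\rd$. A \emph{responder at scale $L$} describes a run through the whole list for each tuple of inputs in $\{0,\dots,L\}^k$. At each $\mv(V)$ it adds to the store an integer combination of $V$, which may depend only on the inputs read so far. Tests leave the store unchanged. If $Z_\tau$ is the set of stores that occur at the test $\tau=\test(M_\tau,n_\tau)$, the \emph{cost} of the responder is
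\[
\max_\tau\ |M_\tau Z_\tau|\cdot(L+1)^{n_\tau}.
\]
The responder is \emph{$B$-bounded} if, after each instruction, every register has absolute value at most $B(1+S)$, where $S$ is the sum of the inputs read so far.

\begin{proposition}\label{prop:program}
From a program with $d$ registers and $k$ instructions $\rd$, and an integer $B\geq1$, one can construct a safety specification of dimension $d+2$ with optimal value $0$ such that, for some constant $c$ and all integers $L\geq1$:
\begin{enumerate}
\item if there is a $B$-bounded responder at scale $L$ of cost $N$, then $\mem(c/L)\leq c\,(L^{k+1}+N)$;
\item there is a responder at scale $L$, with registers bounded by $cL$ in absolute value, whose cost is at most $\mem(1/(cL))$.
\end{enumerate}
\end{proposition}

\begin{proof}
A $B$-bounded responder at scale $L$ of cost $N$ gives the following strategy. At $\mv(V)$, Player~$O$ walks to the prescribed store, using the vectors of $V$ in order and each with one sign. Inside a test, he walks in the same way from the store $z$ to a fixed vector of least norm in $z+(\ker M\cap\ZZ^d)$. The vectors used in a walk are linearly independent, so the walk has length at most $c'(1+S)$, with $c'$ computable from the program and $B$. Once the first $\rd$ is over, $1+S\leq|\rho|_I$. The strategy is thus $(R,L)$-fast for a computable $R$ that does not depend on the responder or on $L$.

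At the final vertex of a test $\tau$, there are at most $|M_\tau Z_\tau|(L+1)^{n_\tau}$ stores. At any other vertex, the store is determined by the inputs so far and the position in the current walk. Hence $g_R(L)=O(L^{k+1}+N)$. The responder that never moves is $B$-bounded, so $g_R$ is always finite. We apply Proposition~\ref{prop:arena} with this $R$ and obtain item~1.

For item~2, let $c_2$ be the constant of Proposition~\ref{prop:arena}, and let $c_3$ be $k+d$ plus the number of instructions. Some $(c_2,c_3L)$-fast strategy has at most $\mem(1/(c_2c_3L))$ configurations. Within $c_3L$ edges, Player~$I$ can supply any inputs up to $L$, enter any test, and take each loop of its final vertex up to $L$ times. The strategy thus defines a responder at scale $L$. Its registers are $O(L)$ because the histories have length $O(L)$. For each $\mu\in M_\tau Z_\tau$, Player~$I$ can reach $(L+1)^{n_\tau}$ different stores $z$ with $M_\tau z=\mu$ at the final vertex of $\tau$. So the cost is at most the number of configurations.
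\qed\end{proof}

\section{Rational exponents}\label{sec:rational}

\begin{proof}[of Theorem~\ref{thm:rational}]
Write $\alpha=n+p/q$ with integers $n\geq1$ and $1\leq p\leq q$. We use $q+n$ registers. For $1\leq j\leq q$, let $M_j$ be the projection onto the $p$ registers $j,j+1,\dots,j+p-1$, counted cyclically among the first $q$. Its kernel has rank at least $n$. Apply Proposition~\ref{prop:program}, with $B=1$, to the program
\[
\rd(1);\quad \mv(\one_2-\one_1,\dots,\one_q-\one_1);\quad \test(M_1,n);\ \dots;\ \test(M_q,n).
\]

For the upper bound, write the input as $\sum_{i=1}^qx_ib^{i-1}$ in base $b=\lceil(L+1)^{1/q}\rceil$, and put $x_ib^{i-1}$ in register $i$. This responder is $1$-bounded. Each projection takes at most $b^p$ values, so the cost is $O(L^\alpha)$. Item~1 gives $\mem(c/L)=O(L^2+L^\alpha)=O(L^\alpha)$.

For the lower bound, take any responder, and let $Z$ be its set of stores after the $\mv$. The first $q$ registers add up to the input and the others are zero, so $|Z|\geq L+1$. Each of the first $q$ registers occurs in exactly $p$ projections. Shearer's inequality~\cite{CGFS86} then gives $\prod_j|M_jZ|\geq|Z|^p$. The cost is thus at least $(L+1)^{n+p/q}$, and item~2 gives $\mem(1/(cL))\geq L^\alpha$. The theorem follows since $\mem$ is monotone.
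\qed\end{proof}

\section{Undecidability}\label{sec:undecidable}

We first reduce the word problem to a question about two linear maps. We then give a program with eight registers that has cheap responders when such maps exist as matrices, and has none when they do not exist at all.

\subsection{Systems of relations}

A \emph{relation} is an expression $\eta_1u_1+\dots+\eta_Ju_J$, where $\eta_j=\pm1$ and the $u_j$ are possibly empty words over some set of letters. A \emph{system} is a finite set of relations. A \emph{model} of a system is a nonzero abelian group, with an endomorphism for each letter, on which every relation evaluates to zero. Words are evaluated by composition, and the empty word $1$ is the identity.

A \emph{selection matrix} is a square matrix over $\{0,1\}$ with at most one $1$ in each row. Products of selection matrices are selection matrices. A \emph{selection model} is a model $\ZZ^D$ in which every letter is a selection matrix.

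\begin{lemma}\label{lem:system}
From a finite presentation of a group $\Lambda$ and a word $\omega$ in its generators and their inverses, one can construct a system $\Phi$ over two letters $A_1,A_2$ such that:
\begin{enumerate}
\item if $\omega$ is nontrivial in some finite quotient of $\Lambda$, then $\Phi$ has a selection model;
\item if $\omega$ is trivial in $\Lambda$, then $\Phi$ has no model.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a system $\Phi_0$ with more letters. Take letters $g,\bar g$ for each generator and its inverse, and three letters $Q_1,Q_2,Q_3$. The relations are $g\bar g-1$ and $\bar gg-1$ for each generator, $r-1$ for each relator $r$, and
\[
Q_1+Q_2+Q_3-1,\qquad Q_j^2-Q_j,\qquad Q_j\,\omega\,Q_j\qquad(j=1,2,3).
\]
The group $\Lambda$ acts on any model. If $\omega$ is trivial in $\Lambda$, then $Q_j=Q_j^2=Q_j\omega Q_j=0$, so the identity map is zero. Hence there is no model.

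If $\omega$ is nontrivial in a finite quotient, let that quotient act on itself by translation. Then $\omega$ is a permutation without fixed points. Color the points with three colors so that each point and its image have different colors. The permutation matrices of the generators and the diagonal matrices $Q_j$ of the color classes form a selection model.

We now pass to two letters, by a standard device for matrix rings. Let $X_1,\dots,X_N$ be the letters of $\Phi_0$, and let $n=2N+1$. Define the words
\[
E=A_2^2,\qquad \hat X_i=E\,A_1^{n-i}A_2\,A_1^{N+i}E .
\]
The system $\Phi$ consists of $\sum_{j=0}^{n-1}A_1^jEA_1^{n-j}-1$ and of the relations $r(\hat X_1,\dots,\hat X_N)E$ for $r\in\Phi_0$. In a model $V$ of $\Phi$, the first relation gives $EV\neq0$. The maps $\hat X_i$ send $EV$ into itself and make it a model of $\Phi_0$.

Conversely, take a selection model of $\Phi_0$. Consider block matrices with blocks indexed by $\ZZ/n\ZZ$, and let $e_{j,k}$ be the block matrix units. Put
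\[
A_1=\sum_je_{j+1,j},\qquad A_2=e_{0,0}+\sum_{i=1}^NX_i\,e_{i,N+i}.
\]
These are selection matrices. We have $E=e_{0,0}$, $A_1^jEA_1^{n-j}=e_{j,j}$ and $\hat X_i=X_i\,e_{0,0}$, so they satisfy $\Phi$.
\qed\end{proof}

\subsection{The program of a system}\label{subsec:program}

Let $\Phi$ be a system over $A_1,A_2$. We add to it the relations $A_1-A_1$ and $A_2-A_2$, which does not change its models. The registers are $t,y,a_1,a_2,x,s,f$ and $\acc$.

We use two abbreviations. The instruction $\wrt(r)$ is $\mv(\one_r)$, which lets Player~$O$ overwrite register $r$. For $k\in\{0,1\}$ and one or two linear forms $F$ in the registers, $\chk_k(F)$ is $\test(M,3-k)$ with $Mz=(t,F)$. A responder has cost $O(L^4)$ exactly when, at each $\chk_k(F)$, the tuple $(t,F)$ takes $O(L^{k+1})$ values. So $F$ may take about $L^k$ values for each $t$, on average.

The program is as follows. Its loops are unrolled when it is constructed.
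\begin{tabbing}
\qquad\=\qquad\=\qquad\=\qquad\=\kill
\>$\rd(t)$;\ \ $\rd(y)$;\ \ $\wrt(a_1)$;\ \ $\wrt(a_2)$;\ \ $\rd(x)$;\\
\>\textbf{for} each relation $\eta_1u_1+\dots+\eta_Ju_J$ of $\Phi$:\\
\>\>\textbf{for} $j=1,\dots,J$:\\
\>\>\>$\wrt(s)$;\ \ $\chk_0(s-x)$;\\
\>\>\>\textbf{for} each letter $A_i$ of $u_j$, from right to left:\\
\>\>\>\>$\wrt(f)$;\ \ $\chk_1(x,\,f)$;\ \ $\chk_1(s+y,\ f+a_i)$;\\
\>\>\>\>$\wrt(s)$;\ \ $\chk_0(s-f)$;\\
\>\>\>$\mv(\one_s-\eta_j\one_{\acc})$;\ \ $\chk_0(s)$;\\
\>\>$\chk_0(\acc)$.
\end{tabbing}
The intended answers are $a_i=A_iy$ and $f=A_is$, for linear maps $A_i$. Then $f+a_i$ is a function of $s+y$, which is what the central check requires. The register $\acc$ collects the value of each relation at $x$. The input $t$ serves only to avoid a logarithmic factor in the upper bound.

Let $B$ be the largest number of terms in a relation. We denote by $\mathcal S_\Phi$ the specification that Proposition~\ref{prop:program} gives for this program and $B$. It has dimension $8+2=10$.

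\subsection{From matrices to small machines}

\begin{proposition}\label{prop:complete}
If $\Phi$ has a selection model, then $\mathcal S_\Phi$ satisfies $\mem(\epsilon)=\Theta(\epsilon^{-4})$.
\end{proposition}

\begin{proof}
The register $t$ takes $L+1$ values, so every responder has cost at least $(L+1)^4$. This gives the lower bound. For the upper bound, the program has three instructions $\rd$, so it suffices to find $B$-bounded responders of cost $O(L^4)$.

Let $A_1,A_2$ be the $D\times D$ matrices of the model. Let $\ell_1\leq\ell_2$ be the largest multiples of $D$ such that
\[
2^{\ell_1}\leq1+\max(t,y),\qquad 2^{\ell_2}\leq1+\max(t,y,x).
\]
For an integer $v\geq0$, cut its $\ell_1$ lowest bits into $D$ digits of equal length, forming a vector $v'\in\ZZ^D$. Cut its next $\ell_2-\ell_1$ bits in the same way, forming $v''$. Digits of length zero are $0$. Then $v\bmod2^{\ell_2}=p'v'+p''v''$, where $p'$ and $p''$ are the rows of place values. For an integer matrix $A$, put
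\[
[A](v)=p'Av'+p''Av'' .
\]
This is linear in $A$. If $A$ is a selection matrix, then $[A](v)$ lies in $[0,2^{\ell_2})$ and has the digit vectors $Av'$ and $Av''$. In that case $[A']([A](v))=[A'A](v)$ for every matrix $A'$.

Let $\bar y=y\bmod2^{\ell_1}$. The responder sets $a_i=[A_i](\bar y)$. This number is less than $2^{\ell_1}$ and depends only on $t$ and $y$, as required. For each word $u_j$ it starts with $s=x\bmod2^{\ell_2}$. For each letter $A_i$ it sets $f=[A_i](s)$ and then $s=f$. At the end of the word $s=[u_j](x)$, and it uses the $\mv$ to bring $s$ to $0$, which adds $\eta_j[u_j](x)$ to $\acc$. At the end of a relation $r$ we have $\acc=[r](x)=0$. This responder is $B$-bounded, whatever the value of $D$.

Fix $t$, $\ell_1$ and $\ell_2$. We claim that the forms of each $\chk_k$ take $O(L^k)$ values.
\begin{itemize}
\item The forms in $\chk_0(s-f)$, $\chk_0(s)$ and $\chk_0(\acc)$ are zero.
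\item In $\chk_0(s-x)$ there are at most $2^D$ values, because $x<2^{\ell_2+D}$.
\item In $\chk_1(x,f)$, the value $f$ is a function of $x$.
\item In $\chk_1(s+y,f+a_i)$, the digits of $s+\bar y$ are the sums of the digits of $s$ and $\bar y$, corrected by the $2D$ carries of this addition. So $f+a_i$ is determined by $s+\bar y$ and these carries. Moreover $0\leq s+\bar y\leq2L$, and $y-\bar y$ takes at most $2^D$ values. The pair thus takes at most $8^D(2L+1)$ values.
\end{itemize}
For a given $t$, both $\ell_1$ and $\ell_2$ are multiples of $D$ with $(t+1)2^{-D}<2^{\ell_i}\leq L+1$. So the number of triples $(t,\ell_1,\ell_2)$ is at most
\[
\sum_{t=0}^L\Big(2+\log_2\frac{L+1}{t+1}\Big)^2\leq(L+1)\int_0^1\Big(2+\log_2\frac1\theta\Big)^2d\theta=O(L).
\]
Hence $(t,F)$ takes $O(L^{k+1})$ values at each $\chk_k(F)$, and the cost is $O(L^4)$.
\qed\end{proof}

\subsection{From small machines to models}\label{subsec:sound}

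\begin{proposition}\label{prop:sound}
If $\Phi$ has no model, then $\mathcal S_\Phi$ satisfies $\mem(\epsilon)=\Omega(\epsilon^{-4-\delta})$ for some $\delta>0$.
\end{proposition}

We prove the contrapositive. Throughout this subsection, assume that $\mem(\epsilon_n)\leq\epsilon_n^{-4-o(1)}$ along some sequence $\epsilon_n\to0$. We construct a model of $\Phi$.

By item~2 of Proposition~\ref{prop:program}, there are scales $L_n\to\infty$ and responders with registers $O(L_n)$ and cost at most $L_n^{4+o(1)}$. At each $\chk_k(F)$, the tuple $(t,F)$ thus takes at most $L_n^{k+1+o(1)}$ values. No instruction changes $t$ after it is read, and the number of checks is fixed. By averaging over $t$, we can choose a value $t_n$ such that
\begin{equation}\label{eq:count}
\text{when $t=t_n$, the forms $F$ of each $\chk_k(F)$ take at most $L_n^{k+o(1)}$ values.}
\end{equation}
From now on the first input is $t_n$.

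\paragraph{Variables --}
For each $n$, let $y_n,\xi_{1,n},\xi_{2,n},\dots$ be independent and uniform on $\{0,\dots,L_n\}$. A \emph{variable} is a sequence $X=(X_n)$ of integer random variables on these probability spaces, such that $|X_n|\leq CL_n$ for some constant $C$. Variables are added termwise. Fix a nonprincipal ultrafilter $\mathcal U$ on the indices $n$. For a finite tuple $X$ of variables, put
\[
h(X)=\lim_{\mathcal U}\ \mathrm H(X_n)/\log L_n ,
\]
where $\mathrm H$ is the Shannon entropy. Let $h(X\mid X')=h(X,X')-h(X')$. The function $h$ inherits all the Shannon inequalities, and $h(X)\leq1$ for a single variable.

Two tuples are \emph{independent} if $h(X,X')=h(X)+h(X')$. A variable $X$ is \emph{null} if $h(X)=0$ and \emph{generic} if $h(X)=1$. We write $X\equiv X'$ when $X-X'$ is null. Replacing $X$ by such an $X'$ changes no value of $h$.

Let $\mathcal V$ be the group of the variables $X$ such that $h(X\mid\xi_1,\dots,\xi_j)=0$ for some $j$. It contains the group $\mathcal N$ of null variables, and $\mathcal V/\mathcal N\neq0$ because $\xi_1$ is generic. Every finite tuple from $\mathcal V$ is independent of $y$, and of $\xi_j$ for all large $j$. Such a $\xi_j$ is called \emph{fresh} for the tuple. If $\xi$ is fresh for $s\in\mathcal V$, then $s-\xi$ is generic. So every element of $\mathcal V$ is a sum of two generic elements.

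\paragraph{Running the program --}
Let $x\in\mathcal V$ be generic. We run the $n$-th responder on the inputs $t_n$, $y_n$ and $x_n\bmod(L_n+1)$. The last input differs from $x$ by a null variable, since the quotient takes boundedly many values. The content of each register at each point of the program is then a variable. The responder writes $a_i$ before reading $x$. Hence $a_i$ is a function of $y$ and is the same for all choices of $x$. In particular, $Y_i=(y,a_i)$ satisfies $h(Y_i)=1$.

The bound~\eqref{eq:count} holds over all inputs, so it applies whatever the distribution of $x$. It gives $h(F)\leq k$ at each $\chk_k(F)$. Since $x$ is generic, $\chk_1(x,f)$ gives $h(f\mid x)=0$, so $f\in\mathcal V$. The checks $\chk_0(s-x)$ and $\chk_0(s-f)$ then give $s\in\mathcal V$. The central check says that $(s,f)$ belongs to
\[
\Gamma_i=\{\,V\in\mathcal V^2\mid h(V+Y_i)\leq1\,\}.
\]
Membership in $\Gamma_i$ depends only on classes modulo $\mathcal N$. Because $\Phi$ contains the relation $A_i-A_i$, we have in particular:
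\begin{equation}\label{eq:generic}
\text{for each generic $x\in\mathcal V$ there is $f\in\mathcal V$ with $(x,f)\in\Gamma_i$ and $h(f\mid x)=0$.}
\end{equation}

\begin{lemma}\label{lem:endo}
Modulo $\mathcal N$, the set $\Gamma_i$ is the graph of an endomorphism $\hat A_i$ of $\mathcal V/\mathcal N$.
\end{lemma}

\begin{proof}
We drop the index $i$. Recall that $Y$ is independent of every finite tuple from $\mathcal V$.

\emph{(i) If $V\in\Gamma$, then $h(V)\leq1$.} Indeed, $h(V)=h(V\mid Y)=h(V+Y\mid Y)\leq1$.

\emph{(ii) If $U,V\in\Gamma$ are independent, then $U+V\in\Gamma$.} Each of the tuples $(U,V+Y)$ and $(V,U+Y)$ determines $U+V+Y$, and together they determine $(U,V,Y)$. Submodularity gives
\[
h(U,V,Y)+h(U+V+Y)\leq h(U,V+Y)+h(V,U+Y)\leq h(U)+h(V)+2 .
\]
As $h(U,V,Y)=h(U)+h(V)+1$, we get $h(U+V+Y)\leq1$.

\emph{(iii) If $V,V'\in\Gamma$, then $V+V'\in\Gamma$.} Let $\xi$ be fresh for $(V,V')$. By~\eqref{eq:generic} there is $U=(\xi,f)\in\Gamma$ with $h(f\mid\xi)=0$. So $h(U)=1$ and $U$ is independent of $(V,V')$. By~(ii), $V+U\in\Gamma$. Using~(i),
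\[
h(V+U\mid V')\geq h(V+U\mid V,V')=h(U)=1\geq h(V+U),
\]
so $V+U$ is independent of $V'$. By~(ii) again, $V+U+V'\in\Gamma$. Finally, $U$ is independent of $(V,V',Y)$, and therefore
\[
h(V+V'+Y)=h(V+V'+Y\mid U)=h(V+V'+U+Y\mid U)\leq1 .
\]

\emph{(iv) Each $s\in\mathcal V$ is the first component of a pair in $\Gamma$.} Write $s$ as a sum of two generic elements, and apply~\eqref{eq:generic} and~(iii).

\emph{(v) If $(s,f)$ and $(s,f')$ are in $\Gamma$, then $f\equiv f'$.} We have $h(s+y\mid s,f,f')=1$. So $s+y$ is generic and independent of $f-f'$. As it is generic, the definition of $\Gamma$ gives $h(f+a\mid s+y)=h(f'+a\mid s+y)=0$. Hence $h(f-f')=h(f-f'\mid s+y)=0$.

By (iv) and (v), $\Gamma$ is the graph of a map on $\mathcal V/\mathcal N$. By (iii), this map is additive.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:sound}]
Run the program on a generic $x\in\mathcal V$, and consider a relation $r=\sum_j\eta_ju_j$. When its processing begins, $\acc$ is null: it is either still zero or has just passed $\chk_0(\acc)$. For the word $u_j$, we first have $s\equiv x$. By Lemma~\ref{lem:endo}, each letter $A_i$ then replaces the class of $s$ by its image under $\hat A_i$. So $s\equiv u_j(\hat A_1,\hat A_2)\,x$ at the end of the word. The next $\mv$ preserves $\acc+\eta_js$ and leaves $s$ null. Modulo $\mathcal N$, it thus adds $\eta_j\,u_j(\hat A_1,\hat A_2)\,x$ to $\acc$. The closing $\chk_0(\acc)$ gives $r(\hat A_1,\hat A_2)\,x\equiv0$.

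The generic elements generate $\mathcal V$, so $r(\hat A_1,\hat A_2)=0$. Hence $\mathcal V/\mathcal N$ is a model of $\Phi$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

A group is \emph{residually finite} if each nontrivial element stays nontrivial in some finite quotient. Kharlampovich, Myasnikov and Sapir construct finitely presented residually finite groups whose word problem is as hard as membership in any given recursive set. With the time hierarchy theorem, their result takes the following form.

\begin{theorem}[\cite{KMS17}]\label{thm:KMS}
For every recursive function $F$, there is a finitely presented residually finite group whose word problem cannot be decided in time $O(F(n))$.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
Suppose that a decidable set $\mathcal D$ separates the two kinds of specifications. Consider the algorithm that takes a finite presentation and a word $\omega$, builds the system $\Phi$ of Lemma~\ref{lem:system}, and tests whether $\mathcal S_\Phi\in\mathcal D$. It halts on all inputs. So its running time on inputs of size at most $n$ is bounded by a nondecreasing recursive function $F_0(n)\geq n$.

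By Proposition~\ref{prop:complete}, the algorithm accepts if $\omega$ is nontrivial in some finite quotient. By Proposition~\ref{prop:sound}, it rejects if $\omega$ is trivial. For any fixed presentation of a residually finite group, it therefore decides the word problem, in time $O(F_0(n^2))$ on words of length $n$. This contradicts Theorem~\ref{thm:KMS}.

Each of the two properties at the end of Theorem~\ref{thm:main} holds for the first kind of specification and fails for the second. Both are thus undecidable.
\qed\end{proof}

\section{Consequences and open questions}\label{sec:consequences}

\paragraph{Explicit games and energy objectives --}
Our formulas only describe the game graph $G$. Theorems~\ref{thm:rational} and~\ref{thm:main} therefore also hold for explicitly given multi-mean-payoff games, without any parity condition. Moreover, a machine ensures $-1/W$ in every dimension if and only if it wins the energy objective, with some initial credit, after each edge weight $w$ is replaced by $W\cdot w+(1,\dots,1)$. So, given a game graph of dimension $10$ whose weights are affine in $W$, it is undecidable whether memory $O(W^4)$ suffices. In dimension one, memory $O(W)$ suffices whenever the game is won~\cite{CD12,BBFR13}.

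\paragraph{Antichains --}
The backward algorithm of~\cite[Section~5.2]{BBFR13} extracts a machine whose size is bounded by that of its final antichain. On the specifications of Theorem~\ref{thm:rational}, this antichain thus has $\Omega(\epsilon^{-\alpha})$ elements whenever the algorithm succeeds at precision $\epsilon$. This holds for every choice of the automaton and of the bounds $K$ and $C$ on the counters and energy levels. By Theorem~\ref{thm:main}, no algorithm can tell in general whether the growth observed in such experiments could be brought down to a prescribed power of $1/\epsilon$.

\paragraph{Open questions --}
We do not know whether the growth rate can be determined in dimensions $2$ to $9$. The gap $\delta$ in Theorem~\ref{thm:main} depends on the specification, so the theorem does not rule out approximating the exponent to a prescribed accuracy. We also leave open whether the exponent can be irrational, and which exponents between $1$ and $2$ occur.

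\begin{thebibliography}{99}

\bibitem{AK21}
M.~Ajdar\'ow and A.~Ku\v{c}era.
Deciding polynomial termination complexity for VASS programs.
In \emph{CONCUR}, 2021. arXiv:2102.06889.

\bibitem{BLR93}
M.~Blum, M.~Luby, and R.~Rubinfeld.
Self-testing/correcting with applications to numerical problems.
\emph{J. Comput. Syst. Sci.}, 47(3), 1993.

\bibitem{BBFR13}
A.~Bohy, V.~Bruy\`ere, E.~Filiot, and J.-F. Raskin.
Synthesis from LTL specifications with mean-payoff objectives.
In \emph{TACAS}, 2013. Section numbers refer to arXiv:1210.3539.

\bibitem{CD12}
K.~Chatterjee and L.~Doyen.
Energy parity games.
\emph{Theor. Comput. Sci.}, 458, 2012.

\bibitem{CHJ05}
K.~Chatterjee, T.~A. Henzinger, and M.~Jurdzi\'nski.
Mean-payoff parity games.
In \emph{LICS}, 2005.

\bibitem{CRR14}
K.~Chatterjee, M.~Randour, and J.-F. Raskin.
Strategy synthesis for multi-dimensional quantitative objectives.
\emph{Acta Informatica}, 51, 2014.

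\bibitem{CGFS86}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{J. Combin. Theory Ser. A}, 43(1), 1986.

\bibitem{CDZ14}
T.~Colcombet, L.~Daviaud, and F.~Zuleger.
Size-change abstraction and max-plus automata.
In \emph{MFCS}, 2014.

\bibitem{CJLS17}
T.~Colcombet, M.~Jurdzi\'nski, R.~Lazi\'c, and S.~Schmitz.
Perfect half space games.
In \emph{LICS}, 2017. arXiv:1704.05626.

\bibitem{Hru13}
E.~Hrushovski.
On pseudo-finite dimensions.
\emph{Notre Dame J. Formal Logic}, 54, 2013.

\bibitem{JLS15}
M.~Jurdzi\'nski, R.~Lazi\'c, and S.~Schmitz.
Fixed-dimensional energy games are in pseudo-polynomial time.
In \emph{ICALP}, 2015. arXiv:1502.06875.

\bibitem{KV83}
V.~A. Kaimanovich and A.~M. Vershik.
Random walks on discrete groups: boundary and entropy.
\emph{Ann. Probab.}, 11(3), 1983.

\bibitem{KT99}
N.~H. Katz and T.~Tao.
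Bounds on arithmetic projections, and applications to the Kakeya conjecture.
\emph{Math. Res. Lett.}, 6, 1999.

\bibitem{KMS17}
O.~Kharlampovich, A.~Myasnikov, and M.~Sapir.
Algorithmically complex residually finite groups.
\emph{Bull. Math. Sci.}, 7, 2017.

\bibitem{KY22}
L.~K\"uhne and G.~Yashfe.
On entropic and almost multilinear representability of matroids.
arXiv:2206.03465, 2022.

\bibitem{LS09}
E.~Lehrer and E.~Solan.
Approachability with bounded memory.
\emph{Games Econ. Behav.}, 66:995--1004, 2009.

\bibitem{Li23}
C.~T. Li.
Undecidability of network coding, conditional information inequalities, and conditional independence implication.
\emph{IEEE Trans. Inf. Theory}, 69(6), 2023.

\bibitem{VCDHRR15}
Y.~Velner, K.~Chatterjee, L.~Doyen, T.~A. Henzinger, A.~Rabinovich, and J.-F. Raskin.
The complexity of multi-mean-payoff and multi-energy games.
\emph{Inf. Comput.}, 241, 2015.

\bibitem{Yas25}
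G.~Yashfe.
On the recognition problem for limits of entropy functions.
arXiv:2509.06302, 2025.

\end{thebibliography}

\end{document}
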